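# The Optimal Number of Queries for Active Deanonymization of Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many group-membership queries are needed to identify an anonymous user of a bipartite network. The model is that of Shariatnasab, Shirani and Erkip: the network grows by preferential attachment or from a block model, the attacker holds an incomplete scan of it, and the responses are noisy. Their upper bound is replaced by an asymptotic equality. When the average group size $\mu$ grows with the number of users $m$, the minimum expected number of queries is found with its exact constant, for every error probability in $(0,1)$ and for user-dependent noise. The constant is a step function of $\log\mu/\log m$, determined outside narrow windows around the jumps. Linear attachment makes the attack cheaper than sublinear attachment by a factor $\log\mu$. For fixed $\mu$, the optimum is linear in $m$ at every error level above the error floor. Under binary symmetric response noise, this improves the earlier bound by a factor of order $\log m$. The converses hold for all adaptive strategies.

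## I. Introduction

The groups that a person joins, like the places or websites that she visits, can be enough to single her out. Such data form a bipartite network of users and groups. Wondracek et al. [2] showed how to exploit it: a malicious website collects public member lists, tests a visitor's browser history for group pages, and matches the answers against the lists. The number of tests that the best attack needs is a natural measure of the visitor's privacy.

Shirani, Garg and Erkip [3], [4] formalized this problem for graphs with independent edges and introduced the information threshold strategy (ITS). Shariatnasab, Shirani and Erkip [1] extended the ITS to sparse preferential attachment (PA) and stochastic block (SB) networks. Their main bound on the expected number of queries is

$$\overline Q\le \frac{H(M)+\log(1/\epsilon)+i_{\max}}{c'\,I(Y;E_s)}. \tag{1}$$

Here $M$ is the victim, $I(Y;E_s)$ is the mutual information between a response and the corresponding scanned edge, $i_{\max}$ is a largest information density, and $c'\le1$ is an unspecified constant. Shariatnasab, Shirani and Anwar [5] then proposed the A-ITS, which asks about large groups first, and analyzed it on power-law networks. Neither [1] nor [5] gives a converse. In related settings, Ódor and Thiran [6] bound the worst-case number of noiseless queries for Bernoulli matrices, and Gan, Jia and Li [7] give approximation algorithms for arbitrary test matrices.

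The contributions of this paper are as follows.

- **The optimum (Theorem 2).** Let $\mu=m^{\xi+o(1)}\to\infty$, where $\xi\in[0,1)\setminus\{\frac12,\frac23,\frac34,\dots\}$, and let the scan retain each edge with probability $a$. When all users have the same noise statistics, the minimum expected number of queries at error $\epsilon$ is
$$Q^*_\epsilon=(1+o(1))\,(1-\epsilon)\left\lfloor\frac1{1-\xi}\right\rfloor\frac{m}{a\,C\,d}.$$
Here $C$ is an explicit constant of the response channel, $d=\mu$ for sublinear PA, and $d=\mu\log\mu$ for linear PA. The theorem also covers SB networks, user-dependent noise and non-uniform victims.
- **Fixed $\mu$ (Theorem 1 and Corollary 1).** In the regime of [1] and [5], $Q^*_\epsilon=\Theta(m)$ at every error level above the floor. For PA and SB networks, the constant is determined up to a factor that tends to one as $\mu$ increases.
- **Obstructions (Proposition 4).** For fixed $\mu$ the floor is positive. Under binary symmetric response noise, every strategy that never repeats a query, including the ITS and the A-ITS, fails with probability tending to one.

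The attack uses two known ideas. The first is to form a list of candidates and then check them individually, as in [2] and [4]. Those works have a direct identity test, which is unavailable here. The second is the sequential search rule of Lai, Poor, Xin and Georgiadis [8], whose cost for rare targets is studied in [9] and [10]. The constant $C$ comes from that theory and is a form of Lorden's $L$-number [11].

The main new step is in the converse. Proposition 3 shows that an attacker who knows the entire scan cannot tailor its queries to the victim until it has located a definite number of her groups.

Section II fixes notation and Section III states the model. Section IV gives the structural results, and Section V gives the strategy and the theorems. Section VI compares them with (1), and Section VII concludes. The proofs are in the appendices.

## II. Notation

We write $[m]=\{1,\dots,m\}$, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Logarithms are natural. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. The symbols $O_P$ and $o_P$ denote orders in probability. The letter $c$ denotes positive constants that may change from line to line.

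## III. Problem Formulation

### A. The Ground-truth

There are $n$ groups and $m=\beta n$ users, with $\beta>0$ fixed.

**Definition 1 (Ground-truth).** The graph $\mathcal G_0$ is built in $\mu n$ steps. Each step selects a group with probability proportional to its popularity and adds a uniformly chosen non-member to it, if there is one. After $z$ selections, group $j$ has the following popularity.

- *$\alpha$-PA*, with $\alpha\in(0,1]$: $z^\alpha+1$.
- *SB*: a constant $\tau_j$ from a fixed finite set of positive numbers. The largest value is held by a fraction of the groups bounded away from zero.
- *Power-law* [5]: $z+\tau_j$, where the $\tau_j$ are i.i.d. on $[m]$ with $P(\tau_j=i)\propto i^{-\chi}$ and $\chi>2$.

Let $R_{k,j}$ indicate that user $k$ belongs to group $j$, and put $R_k=(R_{k,j})_{j\in[n]}$. Let $D_j$ be the size of group $j$, and put $p_j=D_j/m$ and $\mathbf D=(D_j)_j$. Given $\mathbf D$, the member sets are independent uniform subsets of the prescribed sizes.

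### B. The Scanned Graph

**Definition 2 (Scan).** User $k$ has a privacy parameter $\gamma(k)$ in a finite set $\Gamma$. Each of her edges is retained in the scanned graph $\mathcal G_s$ independently with probability $a_{\gamma(k)}\in(0,1]$. Her scanned fingerprint is $F_k=(F_{k,j})_j$.

The model of [1] also permits false edges in the scan. Proposition 4 shows that, for fixed $\mu$, false edges at any fixed rate in $(0,1)$ make identification impossible.

### C. Query Responses

The victim $M\sim P_M$ is independent of the graphs. As in [1], $P_M(k)\le\Lambda/m$ for a constant $\Lambda$.

**Definition 3 (Responses).** User $k$ has a device parameter $\theta(k)$ in a finite set $\Theta$, and the attacker observes $\theta=\theta(M)$. A query to group $j$ returns a bit with law $W_1^\theta$ if $R_{M,j}=1$, and with law $W_0^\theta\ne W_1^\theta$ otherwise. The responses are conditionally independent. As in the formal model of [1], a group may be queried more than once.

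The *type* of user $k$ is $\kappa(k)=(\gamma(k),\theta(k))$. The noise parameters are fixed. We assume that the law of $\kappa(M)$ converges to a law $P_{\Gamma,\Theta}$ that is positive on every type that occurs. The number $m_\kappa$ of users of each such type is then at least $cm$. Expectations of functions of $(\gamma,\theta)$ refer to $P_{\Gamma,\Theta}$.

### D. Attack Strategy

A strategy uses $\mathcal G_s$, $\theta$, private randomness and the past responses either to choose the next query or to stop and name a user. Let $Q$ be its number of queries, $\overline Q=\mathbb EQ$, and $P_e$ the probability that it fails to name $M$.

**Definition 4 (Optimal Cost and Error Floor).** $Q^*_\epsilon$ is the infimum of $\overline Q$ over strategies with $P_e\le\epsilon$. The *error floor* $\epsilon_{\min}$ is the least error probability of an estimate of $M$ from $(\mathcal G_s,\theta,R_M)$.

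Responses can be simulated from $R_M$ and $\theta$, so every strategy has $P_e\ge\epsilon_{\min}$.

## IV. Structure of the Ground-truth and the Scan

### A. The Largest Groups

For growing $\mu$, define the *effective group size*

$$d=\begin{cases}\mu & \alpha\text{-PA with }\alpha<1,\\ \mu\log\mu & \alpha\text{-PA with }\alpha=1,\\ \mu n\max_j\tau_j\big/\sum_j\tau_j & \text{SB},\end{cases}\qquad\text{and put } p=\frac dm .$$

The *growing regime* refers to these models with $\mu\to\infty$ and $p\to0$.

**Proposition 1 (Group Sizes).**

(i) For fixed $\mu$, in each model of Definition 1, $\sum_jD_j=\mu n$ w.h.p. and
$$\lim_{x\to\infty}\limsup_{m\to\infty}\frac1m\,\mathbb E\sum_jD_j\mathbf 1\{D_j>x\}=0. \tag{2}$$

(ii) In the growing regime, there is a sequence $\eta_m\to0$ such that w.h.p.
$$\sum_{j:\,p_j>(1+\eta_m)p}p_j\le\eta_m,\qquad \bigl|\{j:p_j\ge(1-\eta_m)p\}\bigr|\ge\frac1{\eta_mp}. \tag{3}$$

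*Proof.* Appendix A.

Call $\mathbf D$ *regular* if (3) holds, and call group $j$ *oversized* if $p_j>(1+\eta_m)p$. For the rest of this section, fix $t>0$ and put $T=\lceil t/p\rceil$.

Let $D_{\kappa,j}$ and $S_{\kappa,j}$ be the numbers of members of type $\kappa$ of group $j$ in $\mathcal G_0$ and in $\mathcal G_s$. We call these the *counts*. Given the counts, the scanned and true member sets of type $\kappa$ in group $j$ form a uniform nested pair of sets, independently over $(\kappa,j)$. Define
$$e_j=\sum_{\kappa=(\gamma,\theta)}\left(\left|\frac{D_{\kappa,j}}{m_\kappa}-p_j\right|+\left|\frac{S_{\kappa,j}}{m_\kappa}-a_\gamma p_j\right|\right).$$

**Proposition 2 (Balanced Counts).** In the growing regime, $\max_{|\mathcal I|\le T}\sum_{j\in\mathcal I}e_j\to0$ in probability.

*Proof.* Appendix B.

### B. Comparison with a User Outside the Network

The queries may depend on the scan, and the scan contains the victim's fingerprint. To remove this dependence, we compare the victim with a *decoy*.

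The decoy has a type drawn from $P_{\Gamma,\Theta}$. Given $\mathbf D$, it joins each group $j$ independently with probability $p_j$, independently of the graphs. Each of its memberships is *marked* independently with probability $a_\gamma$, which imitates retention in the scan. We write $P^\circ$ for the law of a run in which the attacker holds the real $\mathcal G_s$ but queries the decoy.

Fix $K>1$. A group becomes *flagged* once the likelihood of its responses under $W_1^\theta$ exceeds $K$ times their likelihood under $W_0^\theta$, and it then stays flagged. Let $J_i$ be the set of the decoy's marked groups that are flagged by time $i$.

**Proposition 3 (Decoy Comparison).** In the growing regime, let $h\ge1$ be a fixed integer with $mp^h/\log d\to\infty$. Then, uniformly over all strategies and all $i\le T$,
$$P(Q>i)\ge P^\circ(Q>i,\ |J_i|<h)-o(1), \tag{4}$$
$$P_e\ge P^\circ(Q\le T,\ |J_Q|<h)-o(1). \tag{5}$$

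*Proof.* Appendix C.

## V. Necessary and Sufficient Conditions for Deanonymization

### A. Obstructions for Fixed Average Group Size

Put $\lambda=\mu/\beta$ and $\lambda_\gamma=a_\gamma\lambda$.

**Proposition 4 (Obstructions).** Fix $\mu$ in any model of Definition 1.

(i) $\epsilon_{\min}\ge\mathbb E\,e^{-\lambda_\gamma}-o(1)$.

(ii) If $D(W_1^\theta\|W_0^\theta)<\infty$ for all $\theta$, then $P_e\to1$ for every strategy that never repeats a query.

(iii) Suppose that the scan also inserts each absent edge of user $k$ independently with a fixed probability $b_{\gamma(k)}\in(0,1)$. Then $\epsilon_{\min}\to1$.

*Proof.* Appendix D.

**Remark 1.** By (i), the error guarantee $\epsilon/c'$ that accompanies (1) in [1] cannot hold for all $\epsilon>0$ when $\mu$ and $\beta$ are fixed. Vanishing error requires $\mu\to\infty$.

### B. The Probe-and-Verify Strategy

Fix $\theta$. Let $P_b$ be the law of an i.i.d. sequence $Y_1,Y_2,\dots$ drawn from $W_b^\theta$, and let $L_i=\prod_{l\le i}W_1^\theta(Y_l)/W_0^\theta(Y_l)$. Define
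$$\rho=\inf\{i\ge1:L_i\le1\},\qquad \pi_\theta=P_1(\rho=\infty),\qquad C_\theta=\frac{\pi_\theta}{\mathbb E_0\rho}.$$
For noiseless responses, $\pi_\theta=C_\theta=1$. For a binary symmetric channel with crossover probability $q<\frac12$, the gambler's ruin formulas give $\pi_\theta=1-2q$ and $C_\theta=(1-2q)^2/(1-q)$.

The next statement is a form of the known optimality of the threshold $1$ in sequential search [8], [11]. We prove the version that the converse needs.

**Proposition 5 (Rate of Detection).** We have $0<C_\theta\le\pi_\theta$. There is a positive function $v$ with $v(K)\to1$ as $K\to\infty$ such that, for every $\theta$ and every bounded stopping time $\nu$,
$$v(K)\,P_1(L_\nu>K)\le C_\theta\,\mathbb E_0\nu .$$

*Proof.* Appendix E.

A *probe* of a group starts a fresh likelihood ratio and queries the group repeatedly. It rejects when $L_i\le1$ and accepts when $L_i\ge m^3$. The martingale maximal inequality and Wald's identity give two facts.

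- If the victim is not a member, the probe accepts with probability at most $m^{-3}$, and its mean length is at most $\pi_\theta/C_\theta$.
- If she is a member, it accepts with probability at least $\pi_\theta$, and its mean length is $O(\log m)$. (If $L_i$ can jump to infinity, the length is dominated by a geometric variable.)

The *probe-and-verify strategy* (PVS) takes a list $\mathcal L$ of groups, integers $h,w\ge1$, and a limit $N\in\{0,1,\dots,\infty\}$.

1. **Search.** Probe the groups of $\mathcal L$ in order. Let $\mathcal H$ be the set of groups that these probes have accepted so far.
2. **Verification.** After each acceptance, every user who has just reached $h$ scanned groups in $\mathcal H$ becomes a *candidate*. Her *witness* is her lowest-indexed scanned group outside $\mathcal H$, if she has one. Probe the witness of each new candidate $w$ times, and name the candidate as soon as one of these probes accepts. If nobody is named, resume the search.
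3. **Stopping.** If $|\mathcal H|=N$ or the list has ended, and verification has named nobody, make a guess.

In both uses below there are $O(m\log m)$ probes, so w.h.p. no probe accepts falsely.

### C. Fixed Average Group Size

**Theorem 1.** Fix $\mu$ in any model of Definition 1, and fix an integer $\ell\ge1$. There is a PVS with
$$\overline Q\le(1+o(1))\,\frac m\mu\;\mathbb E\left[\frac{1+\ell\,\lambda_\gamma(1+\lambda_\gamma)e^{-\pi_\theta\lambda_\gamma}}{a_\gamma C_\theta}\right], \tag{6}$$
$$P_e\le\min\Bigl\{\epsilon_{\min}+\lambda\,\mathbb E(1-\pi_\theta)^\ell,\ \ \mathbb E\bigl[(1+\lambda_\gamma)e^{-\pi_\theta\lambda_\gamma}\bigr]\Bigr\}+o(1). \tag{7}$$
Conversely, $\liminf Q^*_\epsilon/m>0$ for every $\epsilon<1$. Hence $Q^*_\epsilon=\Theta(m)$ whenever $\limsup\epsilon_{\min}<\epsilon<1$.

*Proof.* Appendix F.

### D. Growing Average Group Size

Draw $(\gamma,\theta)\sim P_{\Gamma,\Theta}$. Let $B$ be the number of independent Bernoulli$(a_\gamma)$ trials needed for $h$ successes. Define
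$$\Phi_h(\epsilon)=\inf\left\{\mathbb E\left[\frac{N\wedge B}{C_\theta}\right]:\ P(N<B)\le\epsilon\right\}. \tag{8}$$
The infimum is over laws $P_{N|\theta}$ on $\{0,1,\dots,\infty\}$, with $N$ independent of $(\gamma,B)$ given $\theta$. One can read $B$ as the number of the victim's groups that must be found, and $N$ as the number that the attacker is willing to find.

The objective and the constraint in (8) are linear in $P_{N|\theta}$. Thus $\Phi_h$ is convex, and it is continuous on $(0,1)$. It satisfies $h(1-\epsilon)\le\Phi_h(\epsilon)\le h\,\mathbb E[1/(a_\gamma C_\theta)]$, and it tends to the upper value as $\epsilon\to0$.

For a single type, Wald's identity gives $a\,\mathbb E(N\wedge B)\ge hP(N\ge B)$, with equality when $N\in\{0,\infty\}$. In that case
$$\Phi_h(\epsilon)=\frac{(1-\epsilon)h}{aC}.$$

**Theorem 2.** In the growing regime, fix $\epsilon\in(0,1)$ and an integer $h\ge1$.

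(i) If $mp^{h+1}\to0$, then $\limsup pQ^*_\epsilon\le\Phi_h(\epsilon)$, and the PVS achieves this bound.

(ii) If $mp^h/\log d\to\infty$, then $\liminf pQ^*_\epsilon\ge\Phi_h(\epsilon)$.

When both conditions hold,
$$Q^*_\epsilon=\bigl(\Phi_h(\epsilon)+o(1)\bigr)\frac md. \tag{9}$$

*Proof.* Appendix G.

**Corollary 1.** Consider the $\alpha$-PA and SB models, with $\epsilon\in(0,1)$.

(i) If $\mu=m^{\xi+o(1)}\to\infty$ and $\xi\in[0,1)\setminus\{\frac12,\frac23,\dots\}$, then (9) holds with $h=\lfloor1/(1-\xi)\rfloor$.

(ii) With $\mu$ held fixed in the inner limit,
$$\lim_{\mu\to\infty}\ \limsup_{m\to\infty}\left|\frac dm\,Q^*_\epsilon-\Phi_1(\epsilon)\right|=0 .$$

*Proof.* For $h=1$, the condition of Theorem 2(ii) reads $d/\log d\to\infty$ and always holds. Part (i) then follows from $p=m^{\xi-1+o(1)}$. If (ii) failed, it would fail along a sequence with $\mu\to\infty$ and $m\ge\mu^3$. Along that sequence $mp^2\to0$, which contradicts (9). ∎

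**Remark 2.** Suppose that $h\ge2$ and $c\le mp^h=O(\log m)$. Then Theorem 2 places $pQ^*_\epsilon$ between $\Phi_{h-1}(\epsilon)-o(1)$ and $\Phi_h(\epsilon)+o(1)$. The order $m/d$ therefore holds at the jumps as well.

## VI. Comparison with Earlier Bounds

Consider a single type and fixed $\mu$. The numerator of (1) is $(2+o(1))\log m$. The mutual information is asymptotic to $(a\mu/m)\log m$ for noiseless responses. It is asymptotic to $(a\mu/m)D(W_1\|W_0)$ for a binary symmetric channel with crossover probability $q\in(0,\frac12)$.

The table lists leading terms in units of $m/(a\mu)$. The last two columns follow from Corollary 1(ii), for large $\mu$ and small $\epsilon$.

| Responses | Bound (1) | Optimum, $\alpha<1$ | Optimum, $\alpha=1$ |
|---|---|---|---|
| Noiseless | $2/c'$ | $1$ | $1/\log\mu$ |
| Crossover $q$ | $\dfrac{2\log m}{c'D(W_1\Vert W_0)}$ | $\dfrac{1-q}{(1-2q)^2}$ | $\dfrac{1-q}{(1-2q)^2\log\mu}$ |

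The improvement does not require large $\mu$. For noiseless responses, take $\ell=1$ in Theorem 1. Since $x(1+x)e^{-x}<0.85$, the PVS uses fewer than $1.85$ units for every $\mu$ and $\beta$, and its error is $\epsilon_{\min}+o(1)$.

The ratio $H(M)/I(Y;E_s)$ is not a lower bound for adaptive attacks on these networks. With no noise, $\alpha<1$ and $\mu=m^\xi$, it is asymptotic to $\frac1{1-\xi}\cdot\frac m\mu$. The optimum has the integer part of $\frac1{1-\xi}$ in its place.

## VII. Conclusions and Future Work

The cost of optimal deanonymization is the cost of finding the first $h$ scanned groups of the victim. After that, the remaining candidates can be checked at negligible cost. This gives the first-order optimum for PA and SB networks with growing average group size, and the optimal order for fixed average size.

Three questions are not settled here: the exact constant for each fixed $\mu$, the constant inside the windows of Remark 2, and scans with false edges when $\mu$ grows.

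## Appendix A: Proof of Proposition 1

We use the following inequality [14]. For independent nonnegative variables $X_k$ and $x>0$,
$$P\Bigl(\sum_kX_k\le\sum_k\mathbb EX_k-x\Bigr)\le\exp\Bigl(-\frac{x^2}{2\sum_k\mathbb EX_k^2}\Bigr). \tag{10}$$
Let $Z_j$ be the number of selections of group $j$, so that $D_j=Z_j\wedge m$.

(i) Put $\tau_j=1$ for $\alpha$-PA, and condition on $(\tau_j)_j$. The total popularity is at least $cn$. Hence, at each step, the current value of $X=\tau_j+Z_j$ increases by one with probability at most $X/(cn)$. After $\mu n$ steps,
$$\mathbb EX\le\tau_je^{\mu/c},\qquad \mathbb E[X(X+1)]\le\tau_j(\tau_j+1)e^{2\mu/c}.$$
Thus the conditional mean of $Z_j\mathbf 1\{Z_j>x\}$ is $O(\tau_j\wedge(\tau_j^2/x))$. The $\tau_j$ are uniformly integrable, so (2) holds with $Z_j$ in place of $D_j$. Markov's inequality then gives $\max_jZ_j\le m$ w.h.p.

(ii) By diagonalization, it suffices to prove two limits in probability for each fixed $\eta\in(0,1)$:
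$$\frac1m\sum_jZ_j\mathbf 1\{Z_j>(1+\eta)d\}\to0,\qquad p\,\bigl|\{j:Z_j\ge(1-\eta)d\}\bigr|\to\infty. \tag{11}$$

For SB, each $Z_j$ is binomial with mean at most $d$, and at least $cn$ of the means equal $d$. Chernoff bounds give (11).

For PA, we use the embedding of Athreya and Karlin [13]. Run independent birth processes $Z_j(u)$ from $0$, with rate $z^\alpha+1$ in state $z$, and stop when their sum reaches $\mu n$. The stopped vector has the law of $(Z_j)_j$.

*The case $\alpha=1$.* Here $Z_j(u)$ is geometric with mean $e^u-1$. Choose $u_\pm$ so that the means are $(1\pm\eta/2)\mu$. By Chebyshev's inequality, the stopping time lies in $[u_-,u_+]$ w.h.p. For fixed $x>0$,
$$P(Z_j(u_\pm)\ge xd)=\mu^{-x/(1\pm\eta/2)+o(1)}.$$
With $x=1+\eta$, this gives $\mathbb E[Z_j(u_+)\mathbf 1\{Z_j(u_+)>xd\}]\to0$. With $x=1-\eta$, the number of $j$ with $Z_j(u_-)\ge xd$ is binomial with mean at least $n\mu^{-1+c}\gg1/p$. This proves (11).

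*The case $\alpha<1$.* The time to reach state $i$ is a sum of independent exponential variables. Its mean is $u_i\sim i^{1-\alpha}/(1-\alpha)$, and the second moments of the summands add up to at most $2u_i$.

Fix $x>0$ and put $u=u_{\lceil x\mu\rceil}$. For fixed $x'>x$, (10) gives $P(Z_j(u)\ge i)\le\exp(-ci^{1-\alpha})$ for all $i\ge x'\mu$. Hence $\mathbb E[Z_j(u)\mathbf 1\{Z_j(u)>x'\mu\}]\to0$. For fixed $x''<x$, Chebyshev's inequality gives $P(Z_j(u)<x''\mu)\to0$. Therefore $Z_j(u)/\mu\to x$ in $L^1$.

The times corresponding to $x=1\pm\eta/2$ thus enclose the stopping time w.h.p., and the two tail estimates give (11). ∎

## Appendix B: Proof of Proposition 2

Condition on a regular $\mathbf D$. We always have $e_j=O(p_j)$, so the oversized groups contribute $O(\eta_m)$.

Every other group has $D_j\le2d$. The variable $D_{\kappa,j}$ is hypergeometric, and $S_{\kappa,j}$ is binomial given $D_{\kappa,j}$. Hoeffding's inequality gives $P(e_j>d^{2/3}/m)=O(e^{-cd^{1/3}})$.

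The groups above this threshold contribute $O(np\,e^{-cd^{1/3}})=o(1)$ in expectation. Any $T$ groups below it contribute $O(d^{-1/3})$. ∎

## Appendix C: Proof of Proposition 3

Condition on a regular $\mathbf D$ and on counts for which the maximum in Proposition 2 is $o(1)$. Fix $\eta\in(0,1)$. For a type $\kappa$, put
$$s_j=\frac{S_{\kappa,j}}{m_\kappa},\qquad q_j=\frac{D_{\kappa,j}-S_{\kappa,j}}{m_\kappa-S_{\kappa,j}}.$$
Since $s_j=O(p_j)$, (3) shows that $s_j\le\frac12$ and that the sum of $s_j$ over any $T$ groups is $O(1)$.

Given $\mathcal G_s$, the true memberships of a user of type $\kappa$ are independent. She belongs to her scanned groups, and to each other group $j$ with probability $q_j$.

Define an auxiliary user of type $\kappa$, independent of $\mathcal G_s$. Her scanned fingerprint $\tilde F$ has independent Bernoulli$(s_j)$ entries, and her true fingerprint $\tilde R$ is obtained from $\tilde F$ by the same rule.

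**Step 1: Likelihoods.** A *transcript* $\omega$ is a sequence of at most $T$ pairs (group, response). Let $W_b(\omega_j)$ be the likelihood, under $W_b^\theta$, of the responses of group $j$. Let $\mathcal A(\omega)$ be the set of flagged groups. For $J\subseteq\mathcal A(\omega)$ and $f\in\{0,1\}^n$, define $g(f)=\prod_j\phi_j(f_j)$, where
$$\phi_j(1)=W_1(\omega_j)\,\mathbf 1\{j\notin\mathcal A(\omega)\setminus J\},$$
$$\phi_j(0)=\bigl(q_jW_1(\omega_j)+(1-q_j)W_0(\omega_j)\bigr)\mathbf 1\{j\notin J\}.$$
Groups that are not queried have $\phi_j\equiv1$.

Fix the scan and the attacker's randomness, and suppose that the queries in $\omega$ follow the strategy. For a user with scanned fingerprint $f$, the value $g(f)$ is the probability that the run begins with $\omega$ and that her flagged scanned groups are exactly $J$.

Call $(\omega,J)$ *admissible* if $|J|<h$, $s_j\ge\eta p$ for all $j\in J$, and $\mathbb Eg(\tilde F)>0$.

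**Step 2: A second moment.** Let $(\omega,J)$ be admissible. For $j\in J$, we have $\mathbb E\phi_j^2/(\mathbb E\phi_j)^2=1/s_j$.

For $j\notin J$, we have $\phi_j(1)\le K\phi_j(0)$. Indeed, either $j$ is flagged and $\phi_j(1)=0$, or $W_1(\omega_j)\le KW_0(\omega_j)$. Hence
$$\frac{\mathbb E\phi_j^2}{(\mathbb E\phi_j)^2}\le\frac{1+K^2s_j}{(1-s_j)^2}\le e^{(K^2+4)s_j}.$$
Multiplying over the queried groups gives
$$\mathbb Eg(\tilde F)^2=O(p^{1-h})\,\bigl(\mathbb Eg(\tilde F)\bigr)^2. \tag{12}$$

**Step 3: A uniform lower bound.** We claim that w.h.p., for every type $\kappa$, every admissible pair and every user $k_0$,
$$\sum_{k\ne k_0:\ \kappa(k)=\kappa}P_M(k)\,g(F_k)\ \ge\ (1-\eta)\,P_{\Gamma,\Theta}(\kappa)\,\mathbb Eg(\tilde F). \tag{13}$$

First suppose that the $F_k$ were independent copies of $\tilde F$. The weights in (13) sum to $P_{\Gamma,\Theta}(\kappa)+o(1)$, and their squares sum to at most $\Lambda/m$. By (10) and (12), a given instance of (13) would fail with probability at most $\exp(-cmp^{h-1})$.

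The true law of the queried columns is obtained from independent rows by conditioning each column sum to equal $S_{\kappa,j}$. A binomial variable with integer mean $S$ has mode $S$ and variance at most $S$. By Chebyshev's inequality, it equals $S$ with probability at least $1/(4S+4)$. There are at most $T$ queried columns, and their sums total $O(m)=O(Td)$. By concavity of the logarithm, conditioning multiplies the failure probability by at most $\exp(O(T\log d))$.

The function $g$ is determined by the multiset of pairs in $\omega$ and by the sets $J\subseteq\mathcal A(\omega)$. The number of choices of $(g,k_0)$ is therefore at most
$$m\,3^T\binom{2n+T}{T}=\exp(O(T\log d)).$$
Here we used $n/T=O(d)$ and $\log m\le\log d+1/p$. The hypothesis says that $T\log d=o(mp^{h-1})$, so a union bound proves the claim.

**Step 4: Summation.** Fix a scan satisfying (13), and fix the attacker's randomness.

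For (4), sum (13) over the types, over the transcripts of length $i$ that follow the strategy and after which it continues, and over admissible $J$. The left sides add up to at most the conditional probability of $\{Q>i\}$.

For (5), sum instead over the transcripts at which the strategy stops, and take $k_0$ to be the user that it names. The left sides add up to at most the conditional error probability.

In both cases, the right sides add up to $1-\eta$ times the corresponding probability for the auxiliary user. The only runs omitted are those that query a group with $\tilde F_j=1$ and $s_j<\eta p$. Whether group $j$ is queried by time $T$ is independent of $(\tilde R_j,\tilde F_j)$. Hence the omitted runs have probability at most $T\eta p\le\eta(t+1)$.

Finally, couple $(\tilde R_j,\tilde F_j)$ with the decoy's indicators of membership and of marked membership. This can be done independently over $j$, with mismatch probability at most $e_j$. By the same independence, a mismatched group is queried by time $T$ with probability at most $\max_{|\mathcal I|\le T}\sum_{j\in\mathcal I}e_j=o(1)$.

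After averaging, (4) and (5) hold with error at most $\eta(t+2)+o(1)$. Since $\eta$ is arbitrary, the proof is complete. ∎

## Appendix D: Proof of Proposition 4

By Proposition 1(i), $\sum_jp_j\to\lambda$ and $\max_jp_j\to0$ in probability. Given her type, the victim's number of scanned groups therefore converges in law to Poisson$(\lambda_\gamma)$.

(i) Given $\mathcal G_s$, all users of one type with $F_k=0$ have the same law of $R_k$. Their probabilities of being correctly named thus sum to at most one. The event that $F_M=0$ and the estimate is correct has probability $O(1/m)$, while $P(F_M=0)\to\mathbb Ee^{-\lambda_\gamma}$.

(ii) Give the attacker both graphs and one response $Y_j$ from every group. Comparison with the product law $(W_0^\theta)^n$ gives
$$I(M;Y^n\mid\mathcal G_0,\mathcal G_s,\theta)\le\mathbb E\sum_jR_{M,j}\,D(W_1^\theta\|W_0^\theta)=O(1).$$
Since $H(M\mid\theta)\ge\log m-O(1)$, Fano's inequality gives $P_e\to1$.

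(iii) Condition on $\kappa(M)$ and on sizes with $\max_jD_j\le\min_\kappa m_\kappa/2$, which hold w.h.p. Let $z_{k,j}$ be the probability that $R_{k,j}=1$ given the $j$th column $F_{\cdot,j}$ of the scan. Then $\sum_kz_{k,j}=D_j$.

Users with the same type and the same entry in that column have the same $z_{k,j}$. Outside an event of probability $O(e^{-cm})$, each such class has at least $cm$ users, so $z_{k,j}=O(p_j)$. For $D_j\ge1$, bounding relative entropy by the chi-squared divergence gives
$$I(R_{k,j};F_{\cdot,j})\le\frac{\mathbb Ez_{k,j}^2}{p_j(1-p_j)}=O(p_j+me^{-cm}).$$
Under the conditioning, $M$ is independent of $\mathcal G_s$, and it is also independent of $R_M$. Since the columns are independent,
$$I(M;\mathcal G_s,R_M)\le I(\mathcal G_s;R_M\mid M)=\sum_jI(F_{\cdot,j};R_{M,j}\mid M)=O(1).$$
Fano's inequality completes the proof. ∎

## Appendix E: Proof of Proposition 5

The argument uses the supremum over the future, a device from optimal stopping [12]. Work under $P_1$ and put
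$$V_i=1/L_i,\qquad X_i=\sup_{l\ge i}V_l,\qquad U_i=(1-X_i)^+,\qquad c_\theta=\mathbb E_1U_1 .$$
We have $V_0=1$ and $V_i\to0$ almost surely. Hence $U_0=0$ and $U_i\uparrow1$. Moreover,
$$U_{i+1}-U_i\le X_i-X_{i+1}=(V_i-X_{i+1})^+,$$
with equality when $V_i\le1$. Given $Y_1,\dots,Y_i$, the right side has mean $c_\theta V_i$. For a bounded stopping time $\nu$, it follows that
$$\mathbb E_1U_\nu\le c_\theta\sum_{i\ge0}\mathbb E_1[V_i\mathbf 1\{\nu>i\}]\le c_\theta\sum_{i\ge0}P_0(\nu>i)=c_\theta\,\mathbb E_0\nu. \tag{14}$$
Taking $\nu$ to be a large constant shows that $c_\theta>0$.

For $\nu=\rho\wedge l$, both inequalities in (14) are equalities, because $L_i\ge1$ for $i<\rho$. As $l\to\infty$, we have $U_{\rho\wedge l}\to\mathbf 1\{\rho=\infty\}$. Thus $\pi_\theta=c_\theta\mathbb E_0\rho$. This shows that $\mathbb E_0\rho<\infty$ and $C_\theta=c_\theta\in(0,\pi_\theta]$.

On $\{L_\nu>K\}$, the conditional mean of $U_\nu$ given the past is at least $\mathbb E_1(1-X_0/K)^+$. This quantity tends to one as $K\to\infty$. It is positive for $K>1$, since $X_0=1$ on $\{\rho=\infty\}$. Let $v(K)$ be its minimum over $\theta$, and apply (14). ∎

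## Appendix F: Proof of Theorem 1

Take $h=1$ and $N=\infty$. The list is a uniformly random ordering of all groups, traversed $\ell$ times. The final guess applies the optimal estimator of Definition 4, with $\mathcal H$ in place of the victim's true set of groups.

By (2), $\mathbb E\sum_jD_j^2=o(m^2)$. Let $w\to\infty$ slowly enough that $w\le\log m$ and $w\,\mathbb E\sum_jD_j^2=o(m^2)$.

**Error probability.** By (2), w.h.p. all the victim's groups have size at most $\log m$. The probability that another user shares two such groups with her is $O\bigl(m(n\log^2m/m^2)^2\bigr)=o(1)$. Hence verification names a wrong user with probability $o(1)$.

A given group of the victim is rejected in all $\ell$ passes with probability at most $(1-\pi_\theta)^\ell$, and she has at most $\lambda$ groups on average. If no group is missed or falsely accepted, the final guess agrees with the optimal estimator. This gives the first bound in (7).

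Let $Z$ be the victim's number of scanned groups, and let $Z'$ be the number of them whose first-pass probe would accept. Given the type, $Z$ is asymptotically Poisson$(\lambda_\gamma)$, and $Z'$ asymptotically dominates Poisson$(\pi_\theta\lambda_\gamma)$. If $Z\ge2$, the victim has a witness when she becomes a candidate, and it is accepted with probability at least $1-(1-\pi_\theta)^w\to1$. Thus $P_e\le P(Z'=0)+P(Z=1)+o(1)$, which gives the second bound in (7).

**Number of queries.** The expected number of candidates is at most $\mathbb E\sum_jD_j^2/m+o(1)$. Probes of witnesses that do not contain the victim therefore cost $o(m)$ in expectation. Each probe of a witness that contains her ends the attack with probability at least $\pi_\theta$, so these probes cost $O(\log m)$. Search probes of her own groups also cost $O(\log m)$.

It remains to count the other search probes. In a random order, the first of $Z'\ge1$ given groups has mean position $(n+1)/(Z'+1)$. Given the type, the expected number of search probes is thus at most
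$$\mathbb E\frac{n+1}{Z'+1}+\ell n\bigl(P(Z'=0)+P(Z=1)\bigr)+o(n)\le\frac n{\pi_\theta\lambda_\gamma}+\ell n(1+\lambda_\gamma)e^{-\pi_\theta\lambda_\gamma}+o(n).$$
Multiply by $\pi_\theta/C_\theta$ and use $n/\lambda_\gamma=m/(a_\gamma\mu)$. This gives (6).

**Converse.** Fix the graphs and the attacker's randomness. For each $\theta$, draw a sequence from $W_0^\theta$, and use it to answer the queries to groups that do not contain the victim. Run the strategy on this sequence alone for at most $\delta m$ steps.

All users with device $\theta$ who lie outside the queried groups produce this same run, and it names at most one of them. Hence, for every $x$,
$$P(Q\le\delta m,\ \text{correct})\le\frac{|\Theta|\Lambda}m\Bigl(1+\delta mx+\mathbb E\sum_jD_j\mathbf 1\{D_j>x\}\Bigr).$$
By (2), we can choose $x$ and then $\delta>0$ so that the right side is at most $(1-\epsilon)/2$ for large $m$. Then $P_e\le\epsilon$ forces $\overline Q\ge\delta m(1-\epsilon)/2$.

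The last assertion of the theorem follows by taking $\ell$ large. ∎

## Appendix G: Proof of Theorem 2

### 1) Achievability

Fix $\epsilon'\in(0,\epsilon)$, a law $P_{N|\theta}$ with $P(N<B)\le\epsilon'$, and $t>0$. Put $T=\lceil t/p\rceil$.

Let $\mathcal L$ consist of the $T$ groups of largest scanned size, with ties broken by index. Draw $N$ from $P_{N|\theta}$. Let $w\to\infty$ with $w\le\log m$ and $wmp^{h+1}\to0$. Abort with a guess if the number of queries reaches $2T/C_\theta$.

Because of this cap, $pQ$ is bounded, so events of probability $o(1)$ may be discarded. In particular, we may assume that $\mathbf D$ is regular, that no probe accepts falsely, and that the victim is in no oversized group. The hypothesis also gives $p\log^2m\to0$.

**The list.** Put $\bar a=\sum_\kappa a_\gamma m_\kappa/m$. The scanned size of group $j$, divided by $m$, is within $e_j$ of $\bar ap_j$. Since $\mathcal L$ maximizes the total scanned size, Proposition 2 and (3) give $\sum_{j\in\mathcal L}p_j\ge Tp-o_P(1)$. By (3), $\sum_{j\in\mathcal L}(p_j-p)^+=o(1)$. Therefore
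$$\sum_{j\in\mathcal L}\bigl(|p_j-p|+e_j\bigr)=o_P(1).$$

The list is a function of the counts. Given the counts and $M$, the pairs $(R_{M,j},F_{M,j})$ are independent, with means $D_{\kappa,j}/m_\kappa$ and $S_{\kappa,j}/m_\kappa$ for $\kappa=\kappa(M)$.

On $\mathcal L$, these pairs can thus be coupled w.h.p. with the first $T$ terms of an infinite i.i.d. sequence. In that sequence, each group contains the victim with probability $p$, and each membership is scanned with probability $a_\gamma$.

**Wrong candidates.** Condition on the counts and $M$, and let $k\ne M$. The columns are independent. For a group $j$ that is not oversized,
$$P(R_{k,j}=R_{M,j}=1)=O(p^2),\qquad P(R_{M,j}=1\mid F_{k,j}=1)=O(p).$$
The expected number of users who share $i$ such groups of $\mathcal L$ with the victim is $O(m(Tp^2)^i)=O(mp^i)$. In particular, there are $O_P(mp^h)$ wrong candidates.

Suppose that the witness of a wrong candidate contains the victim. There are two cases.

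- The witness lies in $\mathcal L$. Then the two users share $h+1$ groups of $\mathcal L$, which happens for some user with probability $O(mp^{h+1})$.
- The witness lies outside $\mathcal L$. Then it is the candidate's lowest-indexed scanned group outside $\mathcal L$. By independence of the columns, this happens for some candidate with probability $O(mp^h\cdot p)$.

So w.h.p. verification names no wrong user. Verification and the search probes of the victim's own groups together cost $O_P(wmp^h+w\log m)=o_P(1/p)$ queries.

**Cost and error.** In the i.i.d. sequence, each probe yields a true acceptance with probability at least $p\pi_\theta$. The victim becomes a candidate at the $B$th true acceptance, where $B$ has the law in (8).

Let $Q_0$ be the number of queries spent on groups not containing her, up to the $(N\wedge B)$th true acceptance. By Wald's identity,
$$\mathbb EQ_0\le\mathbb E\left[\frac{N\wedge B}{p\pi_\theta}\cdot\frac{\pi_\theta}{C_\theta}\right].$$
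We have shown that $(Q-Q_0)^+=o_P(1/p)$. Since $pQ$ is bounded,
$$p\overline Q\le\mathbb E[(N\wedge B)/C_\theta]+o(1).$$

By the law of large numbers, the search probes of groups not containing the victim take at most $(1+o_P(1))T\pi_\theta/C_\theta$ queries. Hence w.h.p. the cap is not reached.

The victim's number of scanned groups tends to infinity in probability by (3), and only $O_P(1)$ of them lie in $\mathcal L$. So w.h.p. she has a witness, and it is accepted if she becomes a candidate. By Markov's inequality, the list ends before the $B$th true acceptance with probability at most $\mathbb E[B/\pi_\theta]/t$. Therefore
$$P_e\le\epsilon'+\mathbb E[B/\pi_\theta]/t+o(1).$$
For large fixed $t$, this is eventually below $\epsilon$. Optimize over $P_{N|\theta}$ and let $\epsilon'\uparrow\epsilon$. Continuity of $\Phi_h$ gives (i).

### 2) Converse

Consider strategies with $P_e\le\epsilon$ along a subsequence on which $p\overline Q\to x<\infty$. We show that $x\ge\Phi_h(\epsilon)$.

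Fix $t$ and $K$, and run the strategies against the decoy. A *hit* is a flagged group that contains the decoy. Let $A_i$ be the number of hits by time $i$.

The marks do not affect the run. We may therefore generate them as a separate Bernoulli$(a_\gamma)$ sequence, assigned to the hits in order of occurrence. Let $B$ be the position of the $h$th success in this sequence. Then $|J_i|<h$ exactly when $A_i<B$.

The decoy's memberships do not depend on $\gamma$. Hence, given $\theta$, the run is independent of $(\gamma,B)$. Define
$$N=\begin{cases}A_Q&\text{if }Q\le T,\\ \infty&\text{otherwise,}\end{cases}\qquad \sigma=Q\wedge T\wedge\inf\{i:A_i=B\}.$$
By (5), $P^\circ(N<B)\le\epsilon+o(1)$. Thus $N$ is feasible in (8) at level $\epsilon+o(1)$, and continuity gives
$$\mathbb E^\circ[(N\wedge B)/C_\theta]\ge\Phi_h(\epsilon)-o(1). \tag{15}$$
For $i<T$, we have $\{\sigma>i\}=\{Q>i,\ A_i<B\}$. Summing (4) over $0\le i<T$ gives
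$$p\,\mathbb E^\circ\sigma\le x+o(1). \tag{16}$$

**The rate of hits.** Condition on graphs with regular $\mathbf D$, on the type, on $B$, and on the attacker's randomness. Let $\nu_j$ be the number of queries to group $j$ up to time $\sigma$ or until $j$ is flagged, whichever comes first.

Condition further on the memberships and response sequences of all other groups. Then $\nu_j$ is a bounded stopping time of the responses of group $j$. It is the same stopping rule whether or not the decoy belongs to $j$, because that membership enters the count of hits only when $j$ is flagged.

By Proposition 5, the conditional probability that $j$ is a hit by time $\sigma$ is
$$p_jP_1(L_{\nu_j}>K)\le\frac{p_jC_\theta}{v(K)}\,\mathbb E_0\nu_j\le\frac{p_j}{1-p_j}\cdot\frac{C_\theta}{v(K)}\bigl((1-p_j)\mathbb E_0\nu_j+p_j\mathbb E_1\nu_j\bigr).$$
The last bracket is the conditional mean of $\nu_j$ under $P^\circ$.

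Average this bound, sum it over the groups that are not oversized, and use $\sum_j\nu_j\le\sigma$. The oversized groups contribute at most $\eta_m$ hits in expectation. Irregular sizes contribute $o(1)$, since $A_\sigma\le B$ and $B$ is independent of $\mathbf D$. With (16), we obtain
$$\mathbb E^\circ[A_\sigma/C_\theta]\le\frac{x}{v(K)}+o(1). \tag{17}$$

**Removing the time limit.** If $\sigma<T$, then $N\wedge B=A_\sigma$. So in all cases
$$N\wedge B\le A_\sigma+B\,\mathbf 1\{\sigma=T\}.$$
By (16) and Markov's inequality, $P^\circ(\sigma=T)\le x/t+o(1)$. Combining (15), (17) and the Cauchy–Schwarz inequality gives
$$\Phi_h(\epsilon)\le\frac x{v(K)}+\sqrt{\frac xt\,\mathbb E\bigl[B^2/C_\theta^2\bigr]}.$$
Letting $K\to\infty$ and $t\to\infty$ yields $x\ge\Phi_h(\epsilon)$, which proves (ii). ∎
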